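\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zi}{\mathbb{Z}[i]}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Perfectly secret keys from Gaussian sources under eavesdropping: a sharp threshold for scalars and a factor of two for vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Abbe used polar codes to turn correlated Gaussian sources into a key that is exactly uniform and exactly independent of the public message. We ask how far this guarantee extends when an eavesdropper observes a third, jointly Gaussian, component. Assuming that the two terminals' observations have a nonsingular joint covariance, we attach to the source a matrix $\Gamma$, which does not change when noise is added to the eavesdropper's observation. If the norm of $\Gamma$ is below one, no interactive protocol of any block length gives a perfectly secret key that the other terminal can guess better than by chance. If the numerical radius of $\Gamma$ is above one, two messages and a polar code give a perfectly secret key of positive rate. These conditions are within a factor of two of each other. For real scalars and circularly symmetric complex scalars they meet: an explicit polynomial in the correlation coefficients decides the question by its sign, whenever it is nonzero.
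\end{abstract}

\section{Introduction}
The key agreement scheme of Liu and Abbe \cite[Corollary~2]{LA} combines polynomial complexity with perfect secrecy, meaning that the leakage is zero at every block length. Through an equiprobable quantizer it applies to scalar and vector Gaussian sources \cite[Section~IV-B]{LA}. Their eavesdropper sees only the public message, and they propose the case in which she has an observation $Z$ as future work. This note gives a limit on that extension, and a construction that reaches the limit for scalar sources.

If the leakage only has to vanish asymptotically, a weak eavesdropper costs little, since the rate $I(X;Y)-I(X;Z)$ is achievable \cite{Maurer,AC}. Schemes with such a guarantee have been built from polar codes for discrete sources \cite{CBA}, and from lattices for Gaussian ones \cite{LLB}. Multi-letter conditions for a positive rate appear in \cite{OW,GGK}. Exact secrecy has been studied for sources with linear or hypergraph structure, for instance in \cite{CKVZ,MCS}. For Gaussian variables, the closest result we know is that of Rassouli and G\"und\"uz \cite{RG}: if $X$ and $Z$ are correlated Gaussian scalars, a randomized function of $X$ that is independent of $Z$ is independent of $X$. This rules out one-way schemes for such scalars. It does not cover interaction, because a message from the other terminal changes the joint law of $X$ and $Z$, and can make it far from Gaussian.

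We show that interaction helps for some sources and is useless for others. For nonsingular $(X,Y)$, the answer is expressed through the matrix $\Gamma$ defined in \eqref{gamma}. (i)~If $\|\Gamma\|<1$, no perfectly secret key can be shared (Theorem~\ref{thm:conv}). (ii)~If the numerical radius of $\Gamma$ exceeds one, and so in particular if $\|\Gamma\|>2$, then one preliminary message makes the scheme of \cite{LA} perfectly secret at a positive rate (Theorem~\ref{thm:ach}). (iii)~For real or circularly symmetric complex scalars, this locates the threshold exactly (Corollary~\ref{cor:scalar}). We do not settle the complex sources that lie on the threshold itself, apart from degenerate ones, and we do not determine the best rate.

As an example, take circularly symmetric scalars of unit variance with
\begin{align}\label{example}
\E X\bar Y=\rho,\quad \E X\bar Z=\epsilon,\quad \E Y\bar Z=\epsilon e^{i\pi/4},
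\end{align}
where $0<\rho<1$ and $\epsilon>0$ is as small as we like. Perfectly secret keys exist when $\rho>1/\sqrt2$ and do not exist when $\rho<1/\sqrt2$. For this source the preliminary message cannot be a linear function of the observations plus Gaussian noise (Proposition~\ref{prop:linear}).

The converse regroups two copies of the posterior distribution so that a positive definite kernel appears. This is a partial transposition, a device used in quantum information to get bounds that survive tensor powers \cite{Montanaro}. It is also related to Tr\`eves' identity for differential operators \cite{Treves}. The protocol follows a pattern from \cite{OW}, in which blocks are publicly accepted or rejected and a one-way code is then applied. The work lies in finding an acceptance rule that cancels the leakage exactly. We derive it from the classical tiling of the plane by squares of two sizes, which proves the Pythagorean theorem and, in a deformed version, the law of cosines \cite{Nelsen}. The threshold corresponds to a right angle.

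\section{A Converse for Interactive Protocols}
\subsection{Protocols and the Matrix $\Gamma$}
Let $X,Y,Z$ be centered, jointly Gaussian real vectors. Throughout, the covariance of $(X,Y)$ is nonsingular. Terminal A, terminal B and the eavesdropper observe $X^N$, $Y^N$ and $Z^N$, obtained from $N$ independent samples.

The terminals exchange finitely many public messages, with values in arbitrary standard Borel spaces. Each message is drawn from a Markov kernel given the sender's observation and the earlier messages. Write $W$ for the transcript. Terminal A then draws a key $K$ in a finite set $\K$ given $(X^N,W)$, and B draws $\hat K\in\K$ given $(Y^N,W)$. This covers private randomness kept between rounds, since a terminal can resample it from its conditional law. The protocol is \emph{perfectly secret} if $K$ is uniform and independent of $(W,Z^N)$. For constant $Z$ this is the requirement in \cite{LA}.

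Consider the linear forms in $(X,Y)$ that are uncorrelated with $Z$. Let the coordinates of $D\in\R^r$ be an orthonormal basis of this space, with covariance as the inner product. There is a unique decomposition $D=U-V$ with $U=U(X)$ and $V=V(Y)$ linear. Define
\begin{align}\label{gamma}
\Gamma:=\E\big[(U+V)(U-V)^{\top}\big].
\end{align}
We use the operator norm $\|\Gamma\|$ and the numerical radius
\begin{align}
w(\Gamma):=\max\{|h^*\Gamma h|: h\in\C^r,\ |h|=1\},
\end{align}
both taken to be zero if $r=0$. They do not depend on the basis. They satisfy $w(\Gamma)\le\|\Gamma\|\le 2w(\Gamma)$, and are equal if $\Gamma$ is normal.

Exchanging the terminals replaces $\Gamma$ by $-\Gamma$, so both of our theorems also hold for keys drawn by B. Adding independent Gaussian noise to $Z$ does not change $\Gamma$.

\subsection{Two Uniqueness Lemmas}
The first lemma says that noise at the eavesdropper is of no help for perfect secrecy.

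\begin{lemma}\label{lem:noise}
Let $Z=\Theta S+G$, where $\Theta$ is an injective matrix and $G$ is a Gaussian vector independent of $(K,W,S)$. If $K$ is uniform and independent of $(W,Z)$, then it is independent of $(W,S)$.
\end{lemma}
\begin{proof}
For $k\in\K$, bounded $\varphi$ and every real vector $\zeta$,
\[
\E\big[(1_{K=k}-|\K|^{-1})\varphi(W)e^{i\zeta^\top\Theta S}\big]\,\E e^{i\zeta^\top G}=0 .
\]
The second factor is nonzero and $\Theta^\top$ is surjective. Uniqueness of Fourier transforms gives the claim.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\langle\cdot,\cdot\rangle$ be an inner product on $\R^m$. Let $\sigma$ be a locally finite signed measure for which
\[
\iint e^{\langle n,n'\rangle}\sigma({\rm d}n)\sigma({\rm d}n')
\]
converges absolutely and equals zero. Then $\sigma=0$.
\end{lemma}
\begin{proof}
Let $G$ be standard Gaussian for this inner product, and put $\sigma'({\rm d}n)=e^{-\langle n,n\rangle/2}\sigma({\rm d}n)$. The double integral equals
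\[
\E\Big(\int e^{\langle G,n\rangle}\sigma'({\rm d}n)\Big)^2 .
\]
Indeed, Tonelli's theorem gives this identity for $|\sigma|$, and Fubini's theorem then gives it for $\sigma$. The Laplace transform of $|\sigma'|$ is therefore finite almost everywhere, and by convexity everywhere. The Laplace transform of $\sigma'$ is continuous and vanishes almost everywhere, so $\sigma'=0$.
\end{proof}

\subsection{Regrouping Two Copies}
\begin{theorem}\label{thm:conv}
Let $(X,Y)$ be nonsingular and $\|\Gamma\|<1$. In every perfectly secret protocol, of any block length and with any finite number of rounds, $K$ is independent of $(X^N,Y^N,W)$. In particular $\Pr(K=\hat K)=1/|\K|$.
\end{theorem}
\begin{proof}
A block of $N$ samples is a Gaussian source with matrix $I_N\otimes\Gamma$, so we may take $N=1$.

\emph{Step 1: a positive definite form.} Let the coordinates of $S=S_1X+S_2Y$ be an orthonormal basis for the span of the coordinates of $\E[Z|X,Y]$. Then $(D,S)$ is an orthonormal basis for all linear forms in $(X,Y)$. By Lemma~\ref{lem:noise}, $K$ is uniform given $(W,S)$.

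In this basis, $U+V$ is $\Gamma D$ plus a linear function of $S$. At a nonzero point $(x,y)$ with $S_1x+S_2y=0$, we have $D\ne0$ and hence
\[
4\,U(x)^\top V(y)=|\Gamma D|^2-|D|^2<0 .
\]
Changing the sign of $y$ shows that $U(x)^\top V(y)$ is positive definite on the kernel of $R(x,y):=S_1x-S_2y$. By compactness of the unit sphere, $2U(x)^\top V(y)+t|R(x,y)|^2$ is positive definite on the whole space for some $t>0$. Put
\[
c(x,y):=U(x)^\top V(y)-\e(S_1x)^\top S_2y ,
\]
with $\e>0$ so small that $2c+t|R|^2$ is still positive definite.

\emph{Step 2: the posterior.} Run the same protocol on the source whose density is proportional to $\exp(-|D|^2/2-\e|S|^2/2)$. This multiplies the original density by a positive function of $S$. Hence the null sets are the same, and $K$ is still uniform given $(W,S)$.

The new density has the form $f_1(x)f_2(y)e^{c(x,y)}$. If the inputs of a protocol are independent, they remain so given the transcript, by induction on the messages. Apply this to independent standard Gaussian inputs and use Bayes' rule. It follows that the law of $(X,Y)$ given $W=w$ is
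\[
P_w({\rm d}x,{\rm d}y)=e^{c(x,y)}\alpha_w({\rm d}x)\beta_w({\rm d}y)
\]
for nonzero locally finite measures $\alpha_w,\beta_w$.

Fix $k\in\K$ and let $g_w(x)=\Pr(K=k|x,w)-1/|\K|$. Since $\E[g_W(X)|W,S]=0$, the image of the signed measure $g_wP_w$ under $S$ is zero for almost every $w$. For such $w$, take two copies $(x,y)$ and $(x',y')$, with values $S$ and $S'$. Then
\begin{align}\label{twocopy}
\iint g_w(x)g_w(x')e^{-t|S-S'|^2/2}\,{\rm d}P_w\,{\rm d}P_w=0 .
\end{align}
The integrand is bounded, so the integral converges absolutely.

\emph{Step 3: regrouping.} Put $n=(x,y')$ and $n'=(x',y)$. Then $S-S'=R(n)-R(n')$. The expression
\[
\langle n,n'\rangle:=c(x,y)+c(x',y')+tR(n)^\top R(n')
\]
is a symmetric bilinear form in $n,n'$. Its quadratic form is $2c+t|R|^2$, so it is an inner product. Thus \eqref{twocopy} is the integral in Lemma~\ref{lem:kernel}, with
\[
\sigma({\rm d}n)=g_w(x)e^{-t|R(n)|^2/2}\alpha_w({\rm d}x)\beta_w({\rm d}y').
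\]
We conclude that $\sigma=0$, so $g_W(X)=0$ almost surely. Given $(X,W)$, the key is therefore uniform, and by definition it is conditionally independent of $(Y,\hat K)$.
\end{proof}

\section{Construction of Cancelling Functions}\label{sec:con}
In this section $\lambda,\mu$ are complex numbers with
\begin{align}\label{obtuse}
\lambda+\mu=1,\qquad \re(\lambda\bar\mu)<0 .
\end{align}
Given the first condition, the second is equivalent to $|\lambda|^2+|\mu|^2>1$. We look for $g$ and $b\ge0$ such that $g(\xi)b(\eta)e^{-|\xi-\eta|^2}$ integrates to zero on almost every level set of $\lambda\xi+\mu\eta$. The construction has three stages: covering, cancellation and smoothing.

\subsection{Covering}
Let $s=(1+i)/2$, and let $Q_\kappa$ be the square of all $p\in\C$ with $|\re p|,|\im p|\le\frac12-\kappa$.

\begin{lemma}\label{lem:cover}
Under \eqref{obtuse} there is $\kappa\in(0,\frac14)$ with
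\begin{align}\label{cover}
\C=(\Zi+\lambda Q_{2\kappa})\cup(\Zi+s+\mu Q_{2\kappa}).
\end{align}
\end{lemma}
\begin{proof}
We first prove \eqref{cover} with $\kappa=0$. Define a continuous staircase $(\xi(t),\eta(t))$ in $\R^2$ as follows. Require $\xi+\eta=2t$, and for $m\in\Z$ set
\[
\eta=m\ \text{ if }|t-m|\le\tfrac14,\qquad \xi=m+\tfrac12\ \text{ if }|t-m-\tfrac12|\le\tfrac14 .
\]
Consider the map
\[
\Phi(t_1+it_2)=\lambda\big(\xi(t_1)+i\xi(t_2)\big)+\mu\big(\eta(t_1)+i\eta(t_2)\big).
\]
It stays within a bounded distance of the identity, so it has degree one.

The map is affine on the cells of a square grid. Cells where $\xi$ moves in both coordinates are sent to the squares $n+\lambda Q_0$, $n\in\Zi$. Cells where $\eta$ moves in both are sent to the squares $n+s+\mu Q_0$. On every other cell the Jacobian is $4\re(\lambda\bar\mu)<0$. A point outside the images of the grid lines must have a preimage with positive Jacobian, so it lies in one of the squares. The union of the squares is closed, and hence equals $\C$.

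To obtain a margin, write $-\lambda/\mu=\ell e^{2i\phi}$ with $\ell>0$ and $|\phi|<\pi/4$. For small $\e>0$ the numbers
\[
\lambda'=\lambda(1-\e e^{-i\phi}),\qquad \mu'=\mu(1-\e\ell e^{i\phi})
\]
also satisfy \eqref{obtuse}. Each factor $u$ in parentheses has $|\re u|+|\im u|<1$, so it maps $Q_0$ into its interior. Thus $\lambda'Q_0\subset\lambda Q_{2\kappa}$ and $\mu'Q_0\subset\mu Q_{2\kappa}$ for small $\kappa>0$. Now apply the first part to $\lambda',\mu'$.
\end{proof}

\subsection{Cancellation}
We first solve the problem with periodic atomic measures in place of functions. Terminal A will remove errors that fall in the first family of squares in \eqref{cover}, and B will remove those in the second.

Fix $\kappa$ as in Lemma~\ref{lem:cover}, and let $\tau\ge1$ be a large parameter. Constants $C$ depend only on $\lambda,\mu,\kappa$. Let $[\xi]$ be the measure with a unit atom at each point of $\xi+\Zi$. We work with absolutely summable combinations of these measures, and write $\|\cdot\|$ for total variation per period.

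Let $g\star b$ be the image of $e^{\tau(1/2-|\xi-\eta|^2)}g({\rm d}\xi)b({\rm d}\eta)$ under $\lambda\xi+\mu\eta$. Since $\lambda+\mu=1$,
\begin{align}\label{star}
[\xi]\star[\eta]=\sum_{n\in\Zi}e^{\tau(\frac12-|\xi-\eta-n|^2)}\,[\lambda\xi+\mu(\eta+n)] .
\end{align}
For fixed $\tau$ this is a bounded bilinear operation.

Put $b_0=[0]$, and for $p\in Q_\kappa$ define
\[
A_p=e^{\tau(|p|^2-\frac12)}[p],\qquad B_p=e^{\tau(|p|^2-\frac12)}[s+p].
\]
The \emph{weight} of a combination of the $A_p$, or of the $B_p$, is the sum of the absolute values of its coefficients. The norm is at most the weight.

\begin{lemma}\label{lem:est}
For $p,q\in Q_\kappa$,
\begin{align}
\|A_p\star b_0-[\lambda p]\|&\le Ce^{-2\kappa\tau},\label{est1}\\
\|A_p\star B_q\|&\le Ce^{-4\kappa^2\tau}.\label{est2}
\end{align}
\end{lemma}
\begin{proof}
For an integer $m$ we have $m^2-(1-2\kappa)|m|\ge2\kappa m^2$. Hence
\begin{align}\label{gap}
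|p+n|^2-|p|^2\ge2\kappa|n|^2,\qquad n\in\Zi .
\end{align}
In the expansion \eqref{star} of $A_p\star b_0$, the term $n=0$ is $[\lambda p]$. Bounding the other terms by \eqref{gap} gives \eqref{est1}.

The coefficients in $A_p\star B_q$ are $e^{-\tau E_n}$, where
\[
E_n=|p-q-s-n|^2-|p|^2-|q|^2+\tfrac12 .
\]
Let $u=|\re p|$ and $v=|\re q|$. The real parts of $p$ and $q+s+n$ are at distances $u$ and $\frac12-v$ from $\Z$, so they differ by at least $|u+v-\frac12|$. Moreover
\[
(u+v-\tfrac12)^2-u^2-v^2+\tfrac14=2(\tfrac12-u)(\tfrac12-v)\ge2\kappa^2 .
\]
The same holds for the imaginary parts, so $E_n\ge4\kappa^2$. Then $\sum_n e^{-\tau E_n}\le e^{-4\kappa^2(\tau-1)}\sum_n e^{-E_n}$, which gives \eqref{est2}.
\end{proof}

By \eqref{est1}, terminal A can cancel an atom of either sign in its squares. Terminal B may add only positive mass. The next lemma chooses the initial measure of A so that B can nevertheless produce both signs.

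\begin{lemma}\label{lem:pos}
For all large $\tau$ there is a finite real combination $g_0$ of measures $[\xi]$, with $g_0(\{s\})=1$ and $\|g_0\star b_0\|\le C$, that has the following property. For each $q\in Q_{2\kappa}$ there are nonnegative combinations $\beta_q^{+},\beta_q^{-}$ of the $B_p$, of weight at most $C\tau e^{\kappa^2\tau}$, such that
\begin{align}\label{est3}
\|g_0\star\beta_q^{\pm}\mp[s+\mu q]\|\to0
\end{align}
as $\tau\to\infty$, uniformly in $q$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app}.
\end{proof}

\begin{proposition}\label{prop:atomic}
Under \eqref{obtuse}, for large $\tau$ there are nonzero periodic atomic measures $g$ and $b\ge0$, of finite norm, with $g\star b=0$.
\end{proposition}
\begin{proof}
Start from $g_0,b_0$. Given $g_j,b_j$, write the error $e_j:=g_j\star b_j$ as $\sum_z a_z[z]$, with $\sum_z|a_z|=\|e_j\|$. Treat each $z$ according to \eqref{cover}.
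\begin{itemize}
\item If $z\in\Zi+\lambda p$ with $p\in Q_{2\kappa}$, add $-a_zA_p$ to $g_j$.
\item Otherwise $z\in\Zi+s+\mu q$ with $q\in Q_{2\kappa}$. Add $|a_z|\beta_q^{\pm}$ to $b_j$, taking the sign opposite to that of $a_z$.
\end{itemize}
Call the total increments $\Delta g$ and $\Delta b$, and the results $g_{j+1}$ and $b_{j+1}$. The increments have weights at most $\|e_j\|$ and $C\tau e^{\kappa^2\tau}\|e_j\|$ respectively. We have
\begin{align*}
e_{j+1}={}&(e_j+\Delta g\star b_0+g_0\star\Delta b)\\
&+\Delta g\star(b_{j+1}-b_0)+(g_j-g_0)\star\Delta b .
\end{align*}
By \eqref{est1} and \eqref{est3}, the first line has norm at most $\|e_j\|/4$ for large $\tau$.

Suppose that the error has at least halved at each earlier step. Then $\sum_{l\le j}\|e_l\|\le2\|e_0\|\le C$. By \eqref{est2}, the second line has norm at most $C\tau e^{-3\kappa^2\tau}\|e_j\|$, with $C$ independent of $j$. So for one sufficiently large $\tau$, the error at least halves at every step.

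The sequences therefore converge in norm to $g$ and $b\ge b_0$, and $g\star b=0$. No $A_p$ has an atom at $s$, so $g(\{s\})=1$.
\end{proof}

\subsection{Smoothing}
\begin{proposition}\label{prop:func}
Under \eqref{obtuse} there are Borel functions $g:\C\to[-1,1]$ and $b:\C\to[0,1]$, neither zero almost everywhere, such that for almost every $z\in\C$,
\begin{align}\label{witness}
\int_{\C}g(z+\mu d)\,b(z-\lambda d)\,e^{-|d|^2}\,{\rm d}d=0 .
\end{align}
\end{proposition}
\begin{proof}
Use the coordinates $z=\lambda\xi+\mu\eta$ and $d=\xi-\eta$, so that $\xi=z+\mu d$ and $\eta=z-\lambda d$.

We first obtain measures that decay. For small $\e>0$, completing the square in $d$ gives
\[
|d|^2+\e|\xi|^2+\e|\eta|^2=|u\xi-v\eta|^2+c|z|^2 ,
\]
where $c>0$, and $u,v\in\C$ tend to $1$ as $\e\to0$. The variable $z$ is a nonzero multiple of $\lambda'u\xi+\mu'v\eta$, where $\lambda'+\mu'=1$ and $(\lambda',\mu')\to(\lambda,\mu)$. Fix $\e$ so that $\lambda',\mu'$ satisfy \eqref{obtuse}.

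Apply Proposition~\ref{prop:atomic} to $\lambda',\mu'$, in the variables $u\xi/\sqrt\tau$ and $v\eta/\sqrt\tau$. Multiply the two resulting measures by $e^{-\e|\xi|^2}$ and $e^{-\e|\eta|^2}$. This gives nonzero atomic measures $\alpha$ and $\beta\ge0$ with all exponential moments finite. The factor $e^{-c|z|^2}$ can be absorbed in a test function, so
\begin{align}\label{atomicw}
\iint\varphi(z)e^{-|d|^2}\alpha({\rm d}\xi)\beta({\rm d}\eta)=0
\end{align}
for every bounded Borel $\varphi$ with compact support.

Next we spread each atom over a small disc. Write $\langle h,k\rangle=\re(h\bar k)$. For $h,k\in\C$,
\begin{align*}
&-|d+h-k|^2+2\langle h,\xi/\mu\rangle+2\langle k,\eta/\lambda\rangle\\
&\quad=-|d|^2-|h-k|^2+2\langle h,z/\mu\rangle+2\langle k,z/\lambda\rangle .
\end{align*}
The last three terms depend only on $z,h,k$. Hence \eqref{atomicw} gives
\begin{align*}
\iint&\varphi(z+\lambda h+\mu k)\,e^{-|d+h-k|^2}\\
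&\times e^{2\langle h,\xi/\mu\rangle}\alpha({\rm d}\xi)\,e^{2\langle k,\eta/\lambda\rangle}\beta({\rm d}\eta)=0 .
\end{align*}
Integrate this over $|h|,|k|\le\varrho$, and define
\begin{align*}
g(x)&=\int_{|x-\xi|\le\varrho}e^{2\langle x-\xi,\,\xi/\mu\rangle}\alpha({\rm d}\xi),\\
b(y)&=\int_{|y-\eta|\le\varrho}e^{2\langle y-\eta,\,\eta/\lambda\rangle}\beta({\rm d}\eta).
\end{align*}
The result is
\[
\iint\varphi(\lambda x+\mu y)e^{-|x-y|^2}g(x)b(y)\,{\rm d}x\,{\rm d}y=0
\]
for all such $\varphi$, which is \eqref{witness}.

The exponential moments show that $g$ and $b$ are bounded. Let $\xi_0$ be an atom of $\alpha$. As $\varrho\to0$, we have $g=\alpha(\{\xi_0\})+o(1)$ uniformly on the disc $|x-\xi_0|\le\varrho$. The same holds for $b$ near an atom of $\beta$. Choose $\varrho$ small and rescale both functions.
\end{proof}

\section{Application to Key Agreement}
\subsection{Vector Sources}
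We use the binary case of \cite[Corollary~2]{LA}, which states the following. Suppose A and B hold $n$ independent samples of a pair $(F,\hat F)$ on finite alphabets, with $F$ a uniform bit. Fix a rate below $I(F;\hat F)$. For all large powers of two $n$, terminal A can compute from $F^n$ a public message and a key of at least that rate. The key is exactly uniform and independent of the message, and B recovers it with error probability at most $2^{-n^{0.49}}$. Encoding and decoding take $O(n\log n)$ operations.

\begin{theorem}\label{thm:ach}
Let $(X,Y)$ be nonsingular and $w(\Gamma)>1$. There is $R>0$ such that, for all large powers of two $N$, some perfectly secret protocol with two messages has
\[
\log|\K|\ge RN,\qquad \Pr(K\ne\hat K)\le2^{-(N/2)^{0.49}} .
\]
It uses $O(N)$ evaluations of fixed functions that depend only on the source, $O(N)$ biased coin tosses, and $O(N\log N)$ further operations.
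\end{theorem}
\begin{proof}
Choose a unit vector $h\in\C^r$ with $|h^*\Gamma h|>1$. From two source samples form the complex scalars
\[
\tilde U=h^*(U_1+iU_2)/\sqrt2,\qquad \tilde V=h^*(V_1+iV_2)/\sqrt2 .
\]
The moments $\E\tilde U^2$, $\E\tilde V^2$ and $\E\tilde U\tilde V$ vanish, so the pair is circularly symmetric. The difference $\tilde D=\tilde U-\tilde V$ has density $e^{-|d|^2}/\pi$. Put
\[
\mu=\E\big[\tilde U\overline{\tilde D}\big]=\frac{1+h^*\Gamma h}{2},\qquad\lambda=1-\mu .
\]
Then $4\re(\lambda\bar\mu)=1-|h^*\Gamma h|^2<0$, so \eqref{obtuse} holds.

If $\tilde U$ and $\tilde V$ were uncorrelated, we would have $\mu=\E|\tilde U|^2$ and $\lambda=\E|\tilde V|^2$, contrary to \eqref{obtuse}. So they are correlated, and in particular nonzero. Since $(X,Y)$ is nonsingular, they have a positive joint density.

Let $\Xi=\lambda\tilde U+\mu\tilde V=\tilde U-\mu\tilde D$. The variable $\tilde D$ is uncorrelated with $(\Xi,Z_1,Z_2)$, and hence independent of it. Also $\tilde U=\Xi+\mu\tilde D$ and $\tilde V=\Xi-\lambda\tilde D$. With $g,b$ from Proposition~\ref{prop:func}, we get
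\begin{align}\label{zero}
\E\big[g(\tilde U)b(\tilde V)\,\big|\,\Xi,Z_1,Z_2\big]=0 .
\end{align}

Terminal B announces $T\in\{0,1\}$, equal to $1$ with probability $b(\tilde V)$. Terminal A draws $F\in\{\pm1\}$ with conditional mean $Tg(\tilde U)$. By \eqref{zero}, $\E[F|T,Z_1,Z_2]=0$. So $F$ is a uniform bit independent of $(T,Z_1,Z_2)$.

The function $m(v)=\E[g(\tilde U)|\tilde V=v]$ is a Gaussian convolution of $g$, evaluated at a nonzero multiple of $v$. It is real analytic and not identically zero, so it is nonzero almost everywhere. Terminal B computes $\hat F=T\,{\rm sign}\,m(\tilde V)$. Then
\[
\E[F\hat F]=\E\big[b(\tilde V)|m(\tilde V)|\big]>0,
\]
and therefore $I(F;\hat F)>0$.

Do this independently on $n=N/2$ pairs of samples, sending $T^n$ as one message. Then apply the scheme of \cite{LA} to $(F^n,\hat F^n)$. Its key and message are functions of $F^n$, which is independent of $(T^n,Z^N)$. Hence the key is uniform and independent of both messages and $Z^N$ jointly.
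\end{proof}

\subsection{Scalar Sources}
\begin{corollary}\label{cor:scalar}
Let $X,Y,Z$ be jointly Gaussian scalars of unit variance, either real or jointly circularly symmetric. Write $\rho_{XY}=\E X\bar Y$, and similarly for the other pairs, and assume $|\rho_{XY}|<1$. Put $\chi=\rho_{XY}\rho_{YZ}\rho_{ZX}$ and
\begin{align}
\Delta=(\im\chi)^2-\big(|\rho_{XZ}|^2-\re\chi\big)\big(|\rho_{YZ}|^2-\re\chi\big).
\end{align}
If $\Delta<0$, every perfectly secret protocol has $\Pr(K=\hat K)=1/|\K|$. If $\Delta>0$, perfectly secret keys of positive rate exist, as in Theorem~\ref{thm:ach}.
\end{corollary}
\begin{proof}
Identify $\C$ with $\R^2$ in the complex case. If $\Delta\ne0$, then $\rho_{XZ}$ and $\rho_{YZ}$ are not both zero. Up to a common normalization, $U=\rho_{YZ}X$ and $V=\rho_{XZ}Y$, and $\E U\bar V=\chi$. So $\Gamma$ is multiplication by
\[
\frac{\E[(U+V)\overline{(U-V)}]}{\E|U-V|^2}
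=\frac{|\rho_{YZ}|^2-|\rho_{XZ}|^2-2i\im\chi}{|\rho_{YZ}|^2+|\rho_{XZ}|^2-2\re\chi}.
\]
This matrix is normal, so $\|\Gamma\|$ and $w(\Gamma)$ both equal the modulus of the fraction. The squared moduli of its numerator and denominator differ by $4\Delta$. Apply Theorems~\ref{thm:conv} and~\ref{thm:ach}.
\end{proof}

For the source \eqref{example}, $\Delta=\epsilon^4(\sqrt2\rho-1)$, which gives the threshold stated in the introduction.

\begin{remark}
Suppose that $\Delta=0$, $\chi$ is real and $\rho_{XY}\ne0$. Then $Z$ is independent of $X$ or of $Y$, or else one of the Markov chains $X-Y-Z$ and $Y-X-Z$ holds. In the first case the scheme of \cite{LA} applies directly, with the key drawn by a terminal whose observation is independent of $Z$. Otherwise Lemma~\ref{lem:noise} makes $K$ independent of $(W,Y^N)$ or of $(W,X^N)$, and so of $\hat K$. This settles the critical case for real scalars, if either terminal may draw the key.
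\end{remark}

\subsection{Linear Messages}
It is natural to ask whether a simpler first message would do. The following shows that a linear one can fail on both sides of the threshold.

\begin{proposition}\label{prop:linear}
Suppose $h^\top\Gamma h<|h|^2$ for all real $h\ne0$. Let B send $T=MY^N+G$, where $M$ is a matrix and $G$ is independent Gaussian noise, and let A reply with one arbitrary message. If the protocol is perfectly secret, then $\Pr(K=\hat K)=1/|\K|$.
\end{proposition}
\begin{proof}
Again we may take $N=1$ and $G$ centered. Let $X'=X-\E[X|T]$, and suppose that $a^\top X'=a^\top X-c^\top T$ is uncorrelated with $Z$. Then so is $a^\top X-c^\top MY$. Hence $a^\top X=h^\top U$ and $c^\top MY=h^\top V$ for some $h$. Since $X'$ is uncorrelated with $T$,
\[
0=\E[h^\top D\,h^\top V]-\E(c^\top G)^2\le\tfrac12(h^\top\Gamma h-|h|^2).
\]
Thus $h=0$, and so $a=0$.

It follows that $Z=\Theta X'+\Theta'T+G'$, with $\Theta$ injective and $G'$ Gaussian and independent of $(X,T)$. The reply and the key are drawn from $(X,T)$, so $G'$ is independent of $(X,W,K)$. Lemma~\ref{lem:noise}, applied to $Z-\Theta'T$, shows that $K$ is independent of $(X,W)$, and therefore of $\hat K$.
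\end{proof}

For the source \eqref{example}, $\Gamma$ is antisymmetric. So Proposition~\ref{prop:linear} applies for every $\rho$, and in both directions of communication. Taking $M=0$, it also excludes all one-way protocols.

\section{Conclusion and Future Work}
Perfect secrecy, which comes at no cost in rate in \cite{LA}, can be destroyed by an arbitrarily noisy Gaussian eavesdropper, however much the terminals interact. For nonsingular $(X,Y)$ this happens when $\|\Gamma\|<1$. When $w(\Gamma)>1$, perfect secrecy survives at a positive rate, and the same polar code delivers it. The two conditions give the exact threshold whenever $\Gamma$ is normal.

Three questions remain open. The first concerns the range $w(\Gamma)\le1\le\|\Gamma\|$, which contains the complex scalar sources with $\Delta=0$ and $\chi$ not real. The second is the best perfectly secret rate above the threshold. Our rate is governed by the parameter $\tau$ of Section~\ref{sec:con}, and we have not tried to optimize it. The third is the smallest leakage attainable below the threshold at a given block length, for which a quantitative form of \eqref{twocopy} would be a starting point.

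\appendices
\section{Proof of Lemma \ref{lem:pos}}\label{app}
Put
\[
\omega=\mu/\lambda,\quad \gamma=-\re\omega,\quad \delta=\kappa\min\{1,\gamma/2\}.
\]
By \eqref{obtuse}, $\gamma>0$. Choose distinct reals $\theta_1,\dots,\theta_J$ such that every point of $[-2|\omega|,2|\omega|]$ is within $\delta$ of one of them. Define real numbers $c_j$ and $r_l$ by
\begin{align*}
P(t)&=\prod_{l=1}^J(1-e^{-\theta_l}t)=\sum_{j=0}^Jc_jt^j,\\
\frac1{P(t)}&=\sum_{l=1}^J\frac{r_l}{1-e^{-\theta_l}t},
\end{align*}
and let $r_*=\sum_l|r_l|$. None of these depends on $\tau$. Set
\[
g_0=\sum_{j=0}^Jc_j\,e^{(|\omega|^2-\gamma)j^2/\tau}\,[s+j\omega/\tau].
\]
For large $\tau$ the points $s+j\omega/\tau$ are distinct modulo $\Zi$, so $g_0(\{s\})=c_0=1$. The coefficients of $g_0$ are bounded. The exponents that \eqref{star} contributes to $g_0\star b_0$ are at most
\[
-\tau\big(|s-n|^2-\tfrac12\big)+C|s-n| .
\]
Since $|s-n|^2\ge\frac12$ for all $n\in\Zi$, we get $\|g_0\star b_0\|\le C$.

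\emph{A nonnegative solution of a recurrence.} Fix $q\in Q_{2\kappa}$ and put $\theta=2\re(q\bar\omega)$. Choose $\theta_*\in\{\theta_1,\dots,\theta_J\}$ with $|\theta-\theta_*|\le\delta$. For a sequence $f$ indexed by $\Z$, write $(c*f)_m=\sum_jc_jf_{m-j}$.

Each sequence $k\mapsto e^{-\theta_lk}$ solves $c*f=0$. The coefficient sequence $1_{k\ge0}\sum_lr_le^{-\theta_lk}$ of $1/P$ solves $(c*f)_m=1_{m=0}$. Subtracting solutions of the homogeneous equation, we see that so does
\[
H_k=\begin{cases}\ \ \sum_{\theta_l\ge\theta_*}r_le^{-\theta_lk},&k\ge0,\\[2pt]
-\sum_{\theta_l<\theta_*}r_le^{-\theta_lk},&k<0 .\end{cases}
\]
This sequence satisfies $|H_k|\le r_*e^{-\theta_*k}$ for all $k$. Therefore $f_k^\pm:=\pm H_k+r_*e^{-\theta_*k}$ satisfies
\begin{align}\label{fk}
(c*f^\pm)_m=\pm1_{m=0},\qquad 0\le f_k^\pm e^{\theta k}\le2r_*e^{\delta|k|}.
\end{align}

\emph{The corrections.} Let $L=\lfloor\kappa\tau\rfloor$ and $q_k=q+k/\tau$. Then $q_k\in Q_\kappa$ for $|k|\le L$. Define
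\[
\beta_q^\pm=\sum_{|k|\le L}f_k^\pm\,e^{\theta k-\gamma k^2/\tau}\,B_{q_k}.
\]
This combination is nonnegative. By \eqref{fk}, its weight is at most $C\tau e^{\delta\kappa\tau}\le C\tau e^{\kappa^2\tau}$.

By \eqref{star}, the term of index $n$ in $[s+j\omega/\tau]\star B_{q_k}$ has coefficient
\begin{align}\label{coef}
\exp\big(\tau|q_k|^2-\tau|q_k+n-j\omega/\tau|^2\big).
\end{align}
For $n\ne0$, \eqref{gap} bounds the exponent by $-2\kappa\tau|n|^2+C|n|$. All such terms together contribute at most $C\tau e^{(\kappa^2-2\kappa)\tau}$ to the norm of $g_0\star\beta_q^\pm$, and this tends to zero.

For $n=0$, the term is located at $s+\mu q_{j+k}$, because $\lambda\omega=\mu$. Its coefficient \eqref{coef} equals
\[
\exp\big(\theta j-2\gamma jk/\tau-|\omega|^2j^2/\tau\big).
\]
Multiplying by the coefficients in $g_0$ and $\beta_q^\pm$, and grouping by $m=j+k$, we find that these terms add up to
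\[
\sum_m e^{\theta m-\gamma m^2/\tau}\Big(\sum_{j:\,|m-j|\le L}c_jf^\pm_{m-j}\Big)[s+\mu q_m].
\]
Take $\tau$ so large that $L>J$. For $-L+J\le m\le L$, the inner sum is $\pm1_{m=0}$ by \eqref{fk}. These values of $m$ give exactly $\pm[s+\mu q]$.

At most $2J$ other values of $m$ contribute, and each has $|m|\ge L-J$. By \eqref{fk}, each has a coefficient of absolute value at most
\[
Ce^{\delta L-\gamma(L-J)^2/\tau}\le Ce^{-\gamma\kappa^2\tau/2}.
\]
All the bounds are uniform in $q$, which proves \eqref{est3}. \hfill$\square$

\end{document}
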